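\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,parskip,url}

\newenvironment{proof}{\paragraph*{\mdseries\textit{Proof:}}}{\hfill$\square$}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\begin{frontmatter}

\title{Monge-Kantorovich Optimal Transport\\
Through a Random Lattice of Tolls and its Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal mass transport, Flow-rate constraints, Porous media, Stochastic homogenization, Percolation.
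\end{keyword}

\begin{abstract}
We consider the transport of mass, with least kinetic energy, through a porous medium modeled as a fine cubic lattice of channels in the unit cube of $\R^n$, $n\geq2$. Each channel carries a toll that limits its flow-rate. Lengths and capacities form independent i.i.d.\ families, and the lengths have a density. Both are bounded away from zero and infinity, except that channels may be blocked as long as the open ones are supercritical. We identify the distributed problem that governs this medium. Its action is $\Psi(m)^2/\rho$, for density $\rho$, flux $m$ and a deterministic convex law $\Psi$. For arbitrary marginals, this problem is infeasible when the horizon is below a min-cut time and has exactly one solution when it is above. In the latter case, if the marginals give mass $O(s^\alpha)$ to balls of radius $s$ for some $\alpha>n-1$, the optimal costs, densities and fluxes of the lattice converge almost surely to those of this solution. Uniqueness is produced by the disorder. We prove that the Legendre transform of $\Psi$ is continuously differentiable, so that $\Psi$ is strictly convex in the interior of its domain. With equal lengths, strict convexity and uniqueness can both fail.
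\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Optimal Mass Transport (OMT) began with Monge's question of how to move earth at least cost, which Kantorovich turned into a linear program. Benamou and Brenier \cite{BB} later showed that, for a quadratic cost, the same problem describes a fluid that moves with least kinetic energy. That fluid travels through empty space. Traffic, groundwater and pollutants travel through narrow passages, each of which admits only so much mass per unit time.

Congestion is commonly modeled by a penalty on the traffic intensity \cite{CJS,San}. A hard bound on the flow-rate at a point, called a toll, was studied by Stephanovitch, Dong and Georgiou \cite{SDG}. In \cite{DSG} the same authors made the crossing times into marginals of a Kantorovich problem. They proved existence for one toll when the horizon is long enough to clear it, and uniqueness on the line for general marginals on either side of it. They pointed out that in higher dimensions the choice of which mass clears which toll is combinatorial, and they left open a distributed version of the theory that would describe porous media. Subsequent work treats finite networks \cite{DJK2}, and continuum models in which a relation between flux and density is postulated \cite{DJK1}.

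In the present work we derive the distributed problem from the tolls. We fill a cube with a lattice of channels of independent random lengths and capacities, some of them possibly blocked, and let the mass choose both its routes and its crossing times. Under the bounds and the supercriticality stated in Assumption \ref{ass}, which also requires the lengths to have a density, we prove three results. The effective law of the medium is strictly convex in the interior of its domain (Theorem \ref{thm:law}). The distributed problem has a unique solution, for arbitrary marginals, whenever the horizon exceeds a min-cut time (Theorem \ref{thm:macro}). For such horizons, and for marginals of dimension greater than $n-1$ in the sense of \eqref{eq:frost}, the optimal lattice flows converge to this solution almost surely (Theorem \ref{thm:lln}).

The closest earlier results concern homogenization of transport on graphs. Periodic graphs with convex costs are treated in \cite{GKMP}. For random graphs, Gladbach and Kopfer \cite{GK} treat dynamic quadratic transport, and Gladbach, Maas and Portinale \cite{GMP} treat static flows with Lipschitz costs. The hypotheses of the last two works exclude hard capacities and percolation clusters, and their results give convergence of minimizers only along subsequences. Random capacities have been studied for static maximal flows \cite{Kes,CT}, whose limit is a continuous max-flow problem as in \cite{Str}. Aldous \cite{Ald} proved that the cost of a static multi-commodity flow on the disordered planar lattice has a limit.

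The key idea behind uniqueness is to shake the lengths. If two stationary flows were optimal for the same price gradient and had different mean fluxes, their difference would run along many infinite lines on which the price increments equal the lengths. A small random change of the lengths would then make the price change like a random walk along each line. At the same time, price differences between neighboring lines would hardly change. A counting argument shows that no function can do both. The comparison of two optimal states along their lines of disagreement goes back to Newman and Stein \cite{NS}, and was used for the monomer-dimer model by Krishnan and Ray \cite{KR}. Those arguments modify the disorder locally, whereas we perturb all channels at once.

Section \ref{sec:form} formulates the two problems and states the results. Section \ref{sec:law} studies the effective law. Section \ref{sec:net} passes from the network to the continuum, Section \ref{sec:macro} solves the distributed problem, and Section \ref{sec:upper} turns its solution back into a schedule. Section \ref{sec:cases} gives examples, and Section \ref{sec:end} concludes.

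\section{Monge-Kantorovich transport through a lattice of tolls}\label{sec:form}

A \emph{channel} $e=(x,d)$ joins the site $x\in\Z^n$ to $x+\mathbf e_d$, where $1\le d\le n$. It has a length $\ell_e$ and, at its midpoint, a toll of capacity $r_e$. It is \emph{open} if $r_e>0$.

\begin{assumption}\label{ass}
The dimension is $n\ge2$, and all the variables $\ell_e,r_e$ are independent. The lengths have a common density $f$ supported in $[\ell_-,\ell_+]\subset(0,\infty)$. The capacities have a common law on $\{0\}\cup[r_-,r_+]$, with $0<r_-\le r_+<\infty$, and $\Prob(r_e>0)$ exceeds the critical probability of bond percolation on $\Z^n$.
\end{assumption}

Assumption \ref{ass} is in force throughout. Almost surely there is exactly one infinite open cluster $\cC_\infty$, and it has a density $\theta>0$ \cite{Gri}. We reset $r_e$ to zero on the finite clusters.

Let $\Omega=[0,1]^n$, $\eps=1/N$ and $\Lambda_N=\{0,\dots,N-1\}^n$. The \emph{network} $\cC_N$ is the largest connected component of the part of $\cC_\infty$ in $\Lambda_N$. We place the site $x$ at $\eps x$ and call $\eps(x+[0,1)^n)$ its \emph{cell}. Lengths are scaled by $\eps$ and capacities by $\eps^{n-1}$. Given probability measures $\mu,\nu$ on $\Omega$, we obtain $\mu^\eps,\nu^\eps$ by moving each point to a nearest point of $\eps\cC_N$.

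An \emph{itinerary} is a walk $x_0,\dots,x_k$ in $\cC_N$, through channels $e_1,\dots,e_k$, together with the times $0<t_1<\dots<t_k<t_f$ at which their tolls are crossed. Put $t_0=0$, $t_{k+1}=t_f$ and $\ell_{e_0}=\ell_{e_{k+1}}=0$. As in \cite{DSG}, the least integral of the squared speed over motions with these crossing times is
\begin{equation}\label{eq:cost}
c=\sum_{i=0}^k\frac{\eps^2(\ell_{e_i}+\ell_{e_{i+1}})^2}{4(t_{i+1}-t_i)}.
\end{equation}
A \emph{plan} is a probability measure $\pi$ on itineraries. Let $\sigma_e^\pm(dt)$ be the expected number of crossings of the toll on $e$ during $dt$, in the positive and negative direction, and let $\sigma_e=\sigma_e^++\sigma_e^-$.

\begin{problem}\label{prob:net}
Minimize $\int c\,d\pi$ over plans under which $\eps x_0$ has law $\mu^\eps$, $\eps x_k$ has law $\nu^\eps$, and
\begin{equation}\label{eq:rate}
\sigma_e(dt)\le\eps^{n-1}r_e\,dt\quad\text{for every channel }e.
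\end{equation}
\end{problem}

We write $J_\eps$ for the infimum. A bound on $c$ bounds $k$ and keeps the crossing times apart, so the sublevel sets of $c$ are compact. The constraints are weakly closed. Hence a minimizer exists whenever $J_\eps<\infty$.

The \emph{density} $\rho_t^\eps$ of a plan is the law of $\eps x_i$, where $i$ is the number of tolls crossed by time $t$. Its \emph{flux} $m^\eps$ is the vector field whose $d$-th component equals $\eps^{1-n}(\sigma_e^+-\sigma_e^-)(t)$, with $e=(x,d)$, on the cell of $x$. Here we identify $\sigma_e^\pm$ with their densities.

We now describe the limit. A field on sites or channels is \emph{stationary} if it is a measurable function of the medium that commutes with translations. For a stationary field $F$ on channels we write $\langle F\rangle=\sum_d\E F_{(0,d)}$. The divergence at a site is outflow minus inflow, and $\nabla\chi_{(x,d)}=\chi(x+\mathbf e_d)-\chi(x)$. A \emph{steady flow} is a stationary field $j$ with $\dv j=0$ and $|j_e|\le r_e$. Its \emph{mean} is the vector $(\E j_{(0,d)})_d$. Let $\cK$ be the set of all means, and define
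\begin{align*}
\Psi(m)&=\min\{\langle\ell|j|\rangle : j\text{ steady with mean }m\},\\
H(q)&=\max_{m\in\cK}\,\big(q\cdot m-\Psi(m)\big),
\end{align*}
with $\Psi=+\infty$ off $\cK$. Thus $\Psi(m)$ is the least distance traveled, per unit volume and time, in order to sustain the flux $m$. Steady flows form a convex, weakly compact subset of $L^2$. Therefore $\cK$ is convex and compact, the extrema are attained, and $\Psi$ is convex and lower semicontinuous with conjugate $H$. Also $\Psi(0)=0$ and $\Psi(m)\ge\ell_-|m|$.

\begin{theorem}[Effective law]\label{thm:law}
Under Assumption \ref{ass}, the origin is interior to $\cK$, and $H$ is continuously differentiable on $\R^n$. In particular, $\Psi$ is strictly convex on $\inte\cK$.
\end{theorem}

A pair $(\rho,m)$ is \emph{admissible} if the $\rho_t$ are probability measures on $\Omega$, the flux $m:[0,t_f]\times\Omega\to\cK$ is measurable, $\rho_{t_f}=\nu$, and
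\begin{equation}\label{eq:ce}
\int\varphi\,d(\rho_t-\mu)=\int_0^t\!\!\int_\Omega\nabla\varphi\cdot m\,dy\,ds
\end{equation}
for all $t$ and all $\varphi\in C^1(\Omega)$. We write $\varrho(t,y)$ for the density of the absolutely continuous part of $dt\otimes\rho_t$.

\begin{problem}[Distributed]\label{prob:macro}
Minimize
\[
J(\rho,m)=\int_0^{t_f}\!\!\int_\Omega\frac{\Psi(m)^2}{\varrho}\,dy\,dt
\]
over admissible pairs, with $0/0=0$ and $a/0=\infty$ for $a>0$.
\end{problem}

We write $J_*$ for the infimum. A cut with unit normal $q$ has capacity $\bar r(q)=\max_{m\in\cK}q\cdot m$ per unit area. Accordingly, the \emph{min-cut time} is
\[
T_*=\sup_\varphi\frac{\int\varphi\,d(\nu-\mu)}{\int_\Omega\bar r(\nabla\varphi)\,dy}\in[0,\infty],
\]
where $\varphi$ ranges over the nonconstant functions in $C^1(\Omega)$.

\begin{theorem}[Existence and uniqueness]\label{thm:macro}
Under Assumption \ref{ass}, let $\mu,\nu$ be any probability measures on $\Omega$. If $t_f<T_*$, there is no admissible pair. If $t_f>T_*$, then $J_*<\infty$ and Problem \ref{prob:macro} has exactly one minimizer.
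\end{theorem}

\begin{theorem}[Law of large numbers]\label{thm:lln}
Under Assumption \ref{ass}, suppose that for some $\alpha\in(n-1,n]$ and all balls $B(y,s)$,
\begin{equation}\label{eq:frost}
\mu(B(y,s))+\nu(B(y,s))\le Cs^\alpha.
\end{equation}
Then $T_*<\infty$, and the following hold almost surely.

(a) If $t_f<T_*$, Problem \ref{prob:net} is infeasible for all large $N$.

(b) If $t_f>T_*$, then $J_\eps\to J_*$. For every choice of optimal plans, $\sup_t\mathcal W_1(\rho_t^\eps,\rho_t)\to0$ and $m^\eps\to m$ weakly$^*$ in $L^\infty$, where $(\rho,m)$ solves Problem \ref{prob:macro}.
\end{theorem}

\begin{remark}[The exponent]
Condition \eqref{eq:frost} holds for densities in $L^p$ with $p>n$, and for many singular measures. It is close to necessary. If $\mu,\nu$ have disjoint supports and $T_*<\infty$, then taking bump functions for $\varphi$ gives \eqref{eq:frost} with $\alpha=n-1$. $\Box$
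\end{remark}

We use two standard tools without further comment. By the ergodic theorem, a bounded stationary field, extended to be constant on cells, converges weakly$^*$ to its expectation almost surely. This is applied to only countably many fields. By the mass-transport principle, $\E\sum_xF(0,x)=\E\sum_xF(x,0)$ for every $F\ge0$ whose law is invariant under simultaneous translations. The letter $C$ denotes constants that do not depend on $\eps$.

\section{Strict convexity from disorder}\label{sec:law}

Fix $q\in\R^n$ and regard it as the field $q_{(x,d)}=q_d$. Call a steady flow \emph{optimal} if $\langle qj-\ell|j|\rangle=H(q)$. The subdifferential $\partial H(q)$ is the set of means of optimal flows, and we must show that it is a single point. For $|j_e|\le r_e$, the gap
\[
\Gamma_e(j,G,\ell)=r_e(|G_e|-\ell_e)_++\ell_e|j_e|-G_ej_e
\]
is nonnegative. It vanishes on blocked channels.

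A \emph{shaking} replaces each $\ell_e$, independently, by a length $\ell'_e$ drawn from a fixed Markov kernel that preserves $f$. Capacities are left alone. The new medium has the same law as the old one, and a prime on a field means that it is evaluated in the new medium.

\begin{lemma}[Prices]\label{lem:price}
We have
\begin{equation}\label{eq:dual}
H(q)=\inf_\chi\big\langle r(|q+\nabla\chi|-\ell)_+\big\rangle
\end{equation}
over bounded stationary $\chi$. There is a function $\psi$ on $\cC_\infty$, with stationary gradient $G$ on the open channels, such that for every optimal $j$ and every shaking,
\begin{equation}\label{eq:gap}
0\le\langle\Gamma(j,G',\ell')\rangle\le\langle(\ell'-\ell)|j|\rangle.
\end{equation}
In particular, $\Gamma_e(j,G,\ell)=0$ almost surely.
\end{lemma}

\begin{proof}
A bounded stationary $j$ is divergence-free exactly when $\langle j\nabla\chi\rangle=0$ for all $\chi$. The minimax theorem, applied to $\langle(q+\nabla\chi)j-\ell|j|\rangle$ on the weakly compact set $\{|j|\le r\}$, gives \eqref{eq:dual}.

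Let $G^k=q+\nabla\chi_k$ be a minimizing sequence. Then $rG^k$ is bounded in $L^1$. By Koml\'os' theorem \cite{Kom}, the Ces\`aro means of a subsequence converge almost surely to a finite limit. These means are again minimizing, so we may assume that $G^k\to G$ on open channels. The limit has zero circulation around every open cycle, and hence is a gradient on $\cC_\infty$.

The old and new media are jointly stationary, so $\langle j\nabla\chi'_k\rangle=0$. It follows that $\langle\Gamma(j,(G^k)',\ell')\rangle$ converges to
\[
H(q)+\langle\ell'|j|-qj\rangle=\langle(\ell'-\ell)|j|\rangle.
\]
Fatou's lemma gives \eqref{eq:gap}. The last claim is the case $\ell'=\ell$.
\end{proof}

For $A,h>0$, the \emph{$(A,h)$-shaking} moves a length $s$ to $s\pm h$ with probabilities
\[
\frac{\min\{f(s),f(s\pm h),A\}}{2f(s)},
\]
and otherwise keeps it. This kernel is reversible for $f$. A channel is \emph{mobile} if both probabilities are at least $1/4$ at $s=\ell_e$. The probability that a channel is not mobile is at most
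\begin{equation}\label{eq:mobile}
\Prob\big(f(\ell_e)>2A\big)+4\|f-f(\cdot+h)\|_{L^1}.
\end{equation}
The next lemma says that noise of size $h$ costs an optimal flow only $h^2$. It is a stationary relative of the isolation lemma for min-cost flows \cite{GSW}.

\begin{lemma}[Stability]\label{lem:shake}
For every optimal $j$, the $(A,h)$-shaking satisfies
$\langle\Gamma(j,G',\ell')\rangle\le\frac12Anr_+h^2$.
\end{lemma}

\begin{proof}
Let $\phi(s)=\sum_d\E[\,|j_{(0,d)}|\mid\ell_{(0,d)}=s\,]$, which lies in $[0,nr_+]$. For any shaking, the right side of \eqref{eq:gap} equals $\E[(\ell'_e-\ell_e)\phi(\ell_e)]$.

Consider first the shaking that draws an independent length $s'$ and replaces $s$ by it exactly when $(s'-s)(\phi(s')-\phi(s))>0$. It is reversible, so \eqref{eq:gap} gives
\[
0\le-\tfrac12\E\big[(\ell'_e-\ell_e)(\phi(\ell'_e)-\phi(\ell_e))\big].
\]
Hence replacement has probability zero. This means that $\phi$ agrees, almost everywhere for $f(s)ds$, with a nonincreasing function from $\R$ to $[0,nr_+]$. We use that version.

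For the $(A,h)$-shaking, the right side of \eqref{eq:gap} is
\[
\frac h2\int\min\{f(s),f(s+h),A\}\big(\phi(s)-\phi(s+h)\big)ds.
\]
The last factor is nonnegative, and its integral is at most $nr_+h$.
\end{proof}

\begin{lemma}[Noise is not a gradient]\label{lem:count}
Consider a directed multigraph with $V$ vertices and at most $2V$ edges. Let its edges carry independent random variables $W_a$, each of which lies in any given closed interval of length $4\eta$ with probability at most $1/1600$. Then the probability that some function $U$ on the vertices satisfies $|\nabla U_a-W_a|\le\eta$ on at least $3V/2$ edges is at most $2^{-V}$.
\end{lemma}

\begin{proof}
Round $U$ to the nearest multiple of $\eta$, which raises the tolerance to $2\eta$. There are at most $4^V$ choices for the set of edges on which the inequality holds. Fix one, together with a spanning forest of it, and condition on the $W_a$ on this forest. Each forest edge allows at most five values of $\nabla U_a$, giving at most $5^V$ possibilities. Each possibility determines $\nabla U$ on the remaining edges of the set, of which there are at least $V/2$. It matches $W$ there with probability at most $40^{-V}$. The total is at most $(4\cdot5/40)^V$.
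\end{proof}

\begin{proposition}[Differentiability]\label{prop:diff}
For each $q$, all optimal flows have the same mean.
\end{proposition}

\begin{proof}
Suppose that $j^1,j^2$ are optimal and that $\Delta=j^1-j^2$ has nonzero mean.

\emph{Step 1: the difference runs along lines.}
If $\Delta_e\ne0$, then by Lemma \ref{lem:price} the function $a\mapsto G_ea-\ell_e|a|$ has two maximizers on $[-r_e,r_e]$. Hence, for a sign $s_e$,
\begin{equation}\label{eq:tight}
G_e=s_e\ell_e,\qquad s_ej^1_e\ge0,\qquad s_ej^2_e\ge0.
\end{equation}
Almost surely, no signed sum of the lengths on a cycle vanishes. Since $G$ is a gradient, the support of $\Delta$ is therefore a forest. It has no leaves because $\dv\Delta=0$. A finite forest has at least as many leaves as vertices of degree three or more. So a cube of side $K$ contains $O(K^{n-1})$ such vertices, and by stationarity there are none; this is the argument of \cite{BK}. The support is thus a disjoint union of doubly infinite \emph{lines}, oriented by $\Delta$, on each of which $|\Delta|$ is constant.

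\emph{Step 2: there are several lines.}
The step to the next site is a bijection of the sites on lines, and it commutes with translations. By mass transport, it preserves the law of the medium seen from such a site. By Birkhoff's theorem, the line $(x_k)$ through the origin has a velocity $b=\lim_{k\to\pm\infty}x_k/k$, and $\E[\,|\Delta|\,b\,;\,0\text{ is on a line}]$ is the mean of $\Delta$. Hence $b\ne0$ with positive probability.

A line with $b\ne0$ has $O(K)$ sites in $[-K,K]^n$, whereas the union of the lines has positive density. Since $n\ge2$, there must be other lines. We can therefore fix $\delta>0$ and $z\in\Z^n$, discard the lines on which $|\Delta|<\delta$, and have
\[
p:=\Prob(0\text{ and }z\text{ lie on distinct lines})>0.
\]

\emph{Step 3: shaking.}
By \eqref{eq:mobile}, we can fix $A$ so that, for all small $h$, a channel fails to be mobile with probability at most $p/(200n)$. Apply the $(A,h)$-shaking and put $u=\psi'-\psi$. Lines always refer to the old medium. On them,
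\begin{equation}\label{eq:du}
\nabla u_e=s_e(\ell'_e-\ell_e)+R_e,\qquad R_e=G'_e-s_e\ell'_e.
\end{equation}
By \eqref{eq:tight}, $\Gamma_e(j^2,G',\ell')-\Gamma_e(j^1,G',\ell')=R_e\Delta_e$. Lemma \ref{lem:shake} then gives
\begin{equation}\label{eq:R}
\langle|R|\,\mathbf 1_{\rm lines}\rangle\le C_0h^2,\qquad C_0=Anr_+/\delta.
\end{equation}
On the event $\{0,z\in\cC_\infty\}$, which shaking preserves, $\psi(z)-\psi(0)$ is a fixed measurable function of the medium. The two media have the same law and differ by at most $h$ in each coordinate. By Lusin's theorem, on that event,
\begin{equation}\label{eq:lusin}
u(z)-u(0)\to0\quad\text{in probability as }h\to0.
\end{equation}

\emph{Step 4: bridges.}
We shall choose $D$ large and then $h$ small. Put
\[
\kappa=D^3h^2,\qquad\eta=D^{-2},\qquad L=\lfloor1/(100\kappa)\rfloor.
\]
Mark each site with probability $\kappa$, independently of everything else. A marked site $x$ is a \emph{bridge} if $x$ and $x+z$ lie on distinct lines, and these two sites are its \emph{feet}. Bridges have intensity $p\kappa$ per site, and feet have intensity at least $2p\kappa-\kappa^2$. From each foot we follow the line to the next foot, which exists by Poincar\'e recurrence. The resulting \emph{segments} share no channels. We exclude three kinds of segments.

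(a) \emph{Segments with fewer than $L/2$ mobile channels.} One of the $L$ sites that follow a foot of $x$ can be a foot only if one of at most $2L$ specified sites is marked. None of these is $x$, since the feet of $x$ are on distinct lines. This case has intensity at most $2p\kappa\cdot2L\kappa\le0.04p\kappa$. Otherwise, more than half of the next $L$ channels are not mobile. By the invariance in Step 2 and Markov's inequality, the origin is a site on a line with this property with probability at most $4n\cdot p/(200n)$. Given the medium, it is a foot with probability at most $2\kappa$. This contributes at most $0.04p\kappa$ more.

(b) \emph{Segments on which $\sum|R_e|>\eta/3$.} By \eqref{eq:R}, their intensity is at most $3C_0h^2/\eta=3C_0\kappa/D$. This is at most $0.04p\kappa$ for large $D$.

(c) \emph{Segments that touch a bridge $x$ with $|u(x+z)-u(x)|>\eta/3$.} A bridge touches at most four segments. By \eqref{eq:lusin}, their intensity is $o(\kappa)$ as $h\to0$ with $D$ fixed.

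For small $h$, the remaining \emph{good} segments have intensity at least $1.8p\kappa$.

\emph{Step 5: counting.}
For a segment $a$, let $W_a$ be the sum of $s_e(\ell'_e-\ell_e)$ along it, with signs given by the direction of travel. Given the old medium and the marks, the $W_a$ are independent and take values in $h\Z$. With probability $1/2$, a mobile channel contributes a fair sign times $h$. So if $a$ is not of kind (a), the atoms of $W_a$ have mass at most $C/\sqrt L$. An interval of length $4\eta$ then has probability at most
\[
C(1+\eta/h)/\sqrt L\le C(hD^{3/2}+D^{-1/2}),
\]
with absolute constants. We now fix $D$, and then $h$, so that this is at most $1/1600$ and the estimates of Step 4 hold.

Assign to each foot, by a fixed rule, a bridge to which it belongs. Form a multigraph whose vertices are the $V$ bridges in a large cube. Its edges are the segments, not of kind (a), both of whose assigned bridges lie in the cube. This graph depends only on the old medium and the marks, and it has at most $2V$ edges. By \eqref{eq:du}, the function $U(x)=u(x)$ satisfies $|\nabla U_a-W_a|\le\eta$ on good segments.

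Segments are finite, so the ergodic theorem shows that, with probability tending to one as the cube grows, $V\ge1$ and at least $3V/2$ edges are good. By Lemma \ref{lem:count}, this probability is at most $1/2$. We have reached a contradiction.
\end{proof}

\section{From the network to the continuum}\label{sec:net}

We need the following known facts on supercritical bond percolation; see \cite[Section 2]{Bar}, and also \cite[Section 7.4]{Gri} and \cite{MR,PP}. There is $c_0>0$ such that, outside an event of probability at most $C\exp(-c_0K^{c_0})$, a lattice cube $B$ of side $K$ has these properties.

(P1) Its open subgraph has exactly one component $\cC(B)$ of diameter at least $K/10$ in the maximum norm. This component joins opposite faces and has at least $c_0K^n$ sites.

(P2) Every $S\subset\cC(B)$ with $|S|\le|\cC(B)|/2$ is joined to $\cC(B)\setminus S$ by at least $c_0|S|/K$ open channels.

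Fix $\alpha\in(n-1,n]$ and $\gamma>0$ with $(1-\gamma)\alpha>n-1$. By the Borel-Cantelli lemma, almost surely for large $N$, (P1) and (P2) hold for all cubes in $\Lambda_N$ of side at least $N^\gamma$.

Starting from $\Lambda_N$, cover each cube of side $K_k$ by its $2^n$ corner cubes of side $K_{k+1}=\lceil K_k/2\rceil$. Stop at the last level $k_*$ whose side $K_*$ is at least $N^\gamma$. A site lies in at most $2^n$ cubes of each level. By (P1), the component of a child lies in that of its parent.

Let $x$ lie in a cube $B$ of the last level. Take a cube $B^+\subset\Lambda_N$ of side $3K_*$ that contains all sites of $\Lambda_N$ within distance $K_*$ of $B$. If an open path in $\Lambda_N$ leads from $x$ to distance $K_*$, then (P1) gives
\begin{equation}\label{eq:local}
x\in\cC(B^+)\supset\cC(B).
\end{equation}
Consequently, for large $N$, the network $\cC_N$ equals $\cC(\Lambda_N)$. It contains all sites of $\cC_\infty\cap\Lambda_N$ farther than $K_*$ from the boundary, and it meets every cube of the last level.

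We identify a function $g$ on $\cC_N$ with the measure $\sum g(x)\delta_{\eps x}$. A family $g^\eps$ is \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\sum_{x\in B}|g^\eps(x)|\le C_1(\eps K)^\alpha
\end{equation}
for all cubes $B$ of side $K\ge N^\gamma$. This holds if $|g^\eps|\le C\eps^n$, and it holds for $\mu^\eps,\nu^\eps$ under \eqref{eq:frost}.

For a continuous $F\ge0$ on $\Omega$, not identically zero, define $[F]$ on $\cC_N$ by integrating $F$ over cells and rescaling to total mass $\int F$. The rescaling factor is at least one and tends to $1/\theta$, and $[F]\to F$ weakly. Finally, if $g$ has sum zero, let $\|g\|_*$ be the least value of $\max_e|j_e|$ over fields $j$ on the channels of $\cC_N$ with $\eps^{n-1}\dv j=g$.

\begin{lemma}[Cuts]\label{lem:cut}
If $g^\eps$ is diffuse and has sum zero, then $\limsup\|g^\eps\|_*\le CC_1$. If moreover $g^\eps\to0$ weakly along a sequence, then $\|g^\eps\|_*\to0$ along it.
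\end{lemma}

\begin{proof}
Assign to each site a chain of successive children that contain it, and let $g(B)$ be the sum of $g^\eps$ over the sites assigned to $B$. Define $g_k$ by spreading $g(B)$ uniformly on $\cC(B)$, for each $B$ of level $k$. Then $g_0=0$.

The difference $g_{k+1}-g_k$ is a sum over the cubes $B$ of level $k$. The term for $B$ lives on $\cC(B)$, has sum zero, and is bounded by $CK_k^{-n}M_k$, where $M_k$ is the largest $|g(B')|$ at level $k+1$. By (P2) and the max-flow min-cut theorem, it is the divergence of a field on $\cC(B)$ bounded by $CK_k^{1-n}M_k$. Thus
\begin{equation}\label{eq:level}
\begin{split}
\|g_{k+1}-g_k\|_*&\le C(\eps K_k)^{1-n}M_k\\
&\le CC_12^{-k(\alpha-n+1)}.
\end{split}
\end{equation}
By \eqref{eq:local}, we can pass from $g^\eps$ to $g_{k_*}$ along simple paths inside the cubes $B^+$. A channel then carries at most the total variation of $g^\eps$ within distance $3K_*$ of it. Hence
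\[
\|g^\eps-g_{k_*}\|_*\le CC_1\eps^{(1-\gamma)\alpha-n+1}\to0.
\]
Summing over $k$ gives the first claim.

By \eqref{eq:diffuse}, a coordinate slab of fixed width $s$ has $|g^\eps|$-mass $O(s^{\alpha-n+1})$. So weak convergence to zero implies $M_k\to0$ for each fixed $k$. The second claim now follows from \eqref{eq:level} by dominated convergence.
\end{proof}

The next lemma turns a static flow into a schedule. It is a network counterpart of the comparison between $\mathcal W_2$ and the $H^{-1}$ norm \cite{Pey}.

\begin{lemma}[Scheduling]\label{lem:sched}
Let $a,b$ be probability vectors on $\cC_N$ with $b\ge\beta\eps^n$, $\beta>0$. Let $\tau>0$ satisfy $\tau\ge2\|a-b\|_*/r_-$. Then $a$ can be carried to $b$, and $b$ to $a$, in time $\tau$, subject to \eqref{eq:rate} and at a cost of at most
\[
C\big(\eps^2+\|a-b\|_*^2/\beta\big)/\tau,
\]
where $C$ depends only on $n$ and $\ell_+$.
\end{lemma}

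\begin{proof}
Take a field $j$ that attains $\|a-b\|_*$, and write $\eps^{n-1}j$ as one-way flows $F_{xy}\ge0$. Put
\[
v(x)=b(x)+\sum_yF_{xy}=a(x)+\sum_yF_{yx}.
\]
Start a walk with law $a$. At $x$ it stops with probability $b(x)/v(x)>0$, and moves to $y$ with probability $F_{xy}/v(x)$. The expected numbers of visits are the unique solution of a linear system that $v$ also solves. So the walk ends with law $b$, and it steps from $x$ to $y$ on average $F_{xy}$ times.

Let $\Xi$ be the total number of visits, $u(x)$ its expectation from $x$, and $S=\sum vu$. The Markov property gives $\E\Xi^2\le2S$ and $v(x)u(x)=v(x)+\sum_yF_{xy}u(y)$. Multiplying by $u(x)$ and summing,
\[
S=\sum vu^2-\sum F_{xy}u(x)u(y)\ge\tfrac12\sum(a+b)u^2.
\]
By the Cauchy-Schwarz inequality, $S^2\le2S\sum v^2/b$. Hence
\[
\E\Xi^2\le4\sum v^2/b\le8+C\|a-b\|_*^2/(\beta\eps^2).
\]
Let each particle leave at an independent uniform time in $[0,\tau/2]$ and complete its walk at constant speed in time $\tau/2$. The flow-rate from $x$ to $y$ is at most $2F_{xy}/\tau\le\eps^{n-1}r_-$. The cost is at most $2\eps^2\ell_+^2\E\Xi^2/\tau$. Reversing time carries $b$ to $a$.
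\end{proof}

For a bounded function $\lambda\ge0$, we recall the dual formula for the action \cite[Section 5.3]{San},
\begin{equation}\label{eq:BB}
\iint\frac{\lambda^2}{\varrho}=\sup_w\Big\{2\iint w\lambda-\iint w^2\,d\rho_t\,dt\Big\},
\end{equation}
where $w$ ranges over $C^1([0,t_f]\times\Omega)$.

\begin{proposition}[Lower bound]\label{prop:lower}
Almost surely, the following holds. Let $\pi^\eps$, $\eps\to0$, be plans that satisfy \eqref{eq:rate} and whose initial and final laws converge weakly to some $\mu,\nu$. Then $(\rho^\eps,m^\eps)$ has a subsequence that converges as in Theorem \ref{thm:lln}. Every such limit $(\rho,m)$ is admissible, and along the subsequence $J(\rho,m)\le\liminf\int c\,d\pi^\eps$.
\end{proposition}

\begin{proof}
Let $\lambda^\eps=\eps^{1-n}\sum_d\ell_{(x,d)}\sigma_{(x,d)}(t)$ on the cell of $x$. By \eqref{eq:rate}, both $m^\eps$ and $\lambda^\eps$ are bounded, $\mathcal W_1(\rho^\eps_t,\rho^\eps_s)\le nr_+|t-s|$, and the expected number $k$ of crossings is at most $C/\eps$. We may therefore pass to limits $\rho,m,\lambda$. Conservation of mass at the sites gives \eqref{eq:ce}.

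Fix $w\in C^1$, and let $w_i$ be the average of $w(t,\eps x_i)$ over $[t_i,t_{i+1}]$. The $i$-th term of \eqref{eq:cost} is at least
\[
\eps(\ell_{e_i}+\ell_{e_{i+1}})w_i-\int_{t_i}^{t_{i+1}}w(t,\eps x_i)^2dt.
\]
The first terms add up to $2\eps\sum_i\ell_{e_i}w(t_i,\eps x_i)$, with an error $O(\eps t_f+\eps^2k)$. Taking expectations and using \eqref{eq:BB}, we obtain $\liminf\int c\,d\pi^\eps\ge\iint\lambda^2/\varrho$.

It remains to show that $\lambda\ge\Psi(m)$, which also gives $m\in\cK$. For $G=q+\nabla\chi$ with $\chi$ bounded and stationary, \eqref{eq:rate} implies
\[
\ell_e\sigma_e\ge G_e(\sigma_e^+-\sigma_e^-)-\eps^{n-1}r_e(|G_e|-\ell_e)_+.
\]
Multiply by $\eps w(t,\eps x)$ with $w\ge0$, sum over $e=(x,d)$, and integrate in time. Up to $O(\eps)$, the term with $\nabla\chi$ is the $\pi^\eps$-expectation of
\[
\eps\sum_iw(t_i,\eps x_i)\big(\chi(x_i)-\chi(x_{i-1})\big).
\]
Summation by parts bounds this sum by $C\eps(1+t_f+\eps k)$, so the term vanishes in the limit. The ergodic theorem then gives $\lambda\ge q\cdot m-\langle r(|G|-\ell)_+\rangle$ almost everywhere. Take $q$ rational and $\chi$ along a minimizing sequence for \eqref{eq:dual}. We obtain $\lambda\ge\sup_q(q\cdot m-H(q))=\Psi(m)$.
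\end{proof}

\paragraph*{\mdseries\textit{Proof of Theorem \ref{thm:law}:}}
Take two different smooth positive probability densities $F_0,F_1$. By Lemmas \ref{lem:cut} and \ref{lem:sched}, $[F_0]$ can be carried to $[F_1]$ in a time that does not depend on $\eps$. Proposition \ref{prop:lower} yields a nonzero flux with values in $\cK$, so $\cK\ne\{0\}$. The set $\cK$ is convex and invariant under permutations and sign changes of the coordinates. Hence $0\in\inte\cK$.

By Proposition \ref{prop:diff}, the finite convex function $H$ is differentiable, and therefore $C^1$. Suppose that $m^1\ne m^2$ in $\cK$ have midpoint $\bar m$. Then
\begin{equation}\label{eq:flat}
\Psi(\bar m)=\tfrac12\big(\Psi(m^1)+\Psi(m^2)\big)\ \Longrightarrow\ \partial\Psi(\bar m)=\emptyset,
\end{equation}
because $q\in\partial\Psi(\bar m)$ would give $m^1,m^2\in\partial H(q)$. Subgradients exist at all interior points, so $\Psi$ is strictly convex on $\inte\cK$. \hfill$\square$

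\section{The distributed problem}\label{sec:macro}

By Theorem \ref{thm:law}, $\bar r$ is a norm. Since $\Psi$ is convex, bounded on $\cK$ and zero at the origin, we also have $\Psi(m)\le C|m|$ on $\cK$. Equation \eqref{eq:ce} at $t=t_f$ shows that admissible pairs exist only if $t_f\ge T_*$. The next two propositions complete the proof of Theorem \ref{thm:macro}.

\begin{proposition}[Existence]\label{prop:exist}
If $t_f>T_*$, there is an admissible pair $(\rho^0,m^0)$ of finite cost whose flux lies in $\vartheta\cK$ for some $\vartheta<1$. Moreover, Problem \ref{prob:macro} has a minimizer.
\end{proposition}

\begin{proof}
We may assume that $\mu\ne\nu$. The Hahn-Banach theorem, for the norm $\int\bar r(\cdot)\,dy$ on vector fields, gives $M:\Omega\to T_*\cK$ whose extension by zero satisfies $\dv M=\mu-\nu$. Linear interpolation with this flux may have infinite cost, so we first spread a little mass over the whole cube.

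By Smirnov's decomposition \cite[Theorem C]{Smi}, there is a finite measure on simple rectifiable arcs whose initial and final points are distributed as $(\mu-\nu)_+$ and $(\mu-\nu)_-$, and whose length measures add up to at most $|M|dy$. Keep the arcs of length at least $L$, where $L>0$ is so small that they have positive mass. Their initial points form a measure $\mu_1\le\mu$.

Let each of these particles leave at a uniform time in $[0,1]$ and follow its arc at unit speed, for an independent uniform distance in $[0,L]$. The flux is bounded by $|M|$ and the final density by $|M|/L$. Next, move each particle along a straight segment, in unit time, to an independent uniform point of $\Omega$. The density stays bounded, and so does the flux. After slowing down, we have a motion of finite cost, with flux in $\cK$, from $\mu_1$ to a constant density.

If a motion $(\rho,m)$ takes time $\tau$, then $(s\rho_{t/s},m(t/s))$ carries $s$ times the mass in time $s\tau$, with the same flux values. We make the same construction for some $\nu_1\le\nu$, and scale so that $\mu_1$ and $\nu_1$ have equal mass $a$. In time $O(s)$ we can then pass from $\mu$ to $\mu-s\mu_1+sa\,dy$, and from $\nu-s\nu_1+sa\,dy$ to $\nu$.

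These two intermediate measures differ by $\dv(M-sM')$, where $M'$ is a bounded field obtained by integrating the above fluxes in time. Interpolate linearly between them over a time $T_*+Cs$. The flux lies in $\cK$ and the density is at least $sa$, so the cost is finite. For small $s$ the total time is less than $t_f$. Stretching it to $t_f$ gives $(\rho^0,m^0)$.

Along a subsequence of a minimizing sequence, $\rho^k_t\to\rho_t$ uniformly in $\mathcal W_1$, while $m^k\to m$ and $\Psi(m^k)\to\lambda$ weakly$^*$. Convexity gives $\lambda\ge\Psi(m)$, and \eqref{eq:BB} shows that $(\rho,m)$ is a minimizer.
\end{proof}

\begin{proposition}[Uniqueness]\label{prop:unique}
If $t_f>T_*$, the minimizer of Problem \ref{prob:macro} is unique.
\end{proposition}

\begin{proof}
Let $(\rho^1,m^1)$ and $(\rho^2,m^2)$ be minimizers with midpoint $(\bar\rho,\bar m)$. Pointwise,
\[
\frac{\Psi(\bar m)^2}{\bar\varrho}\le\frac{(\Psi(m^1)+\Psi(m^2))^2}{4\bar\varrho}\le\sum_{i=1}^2\frac{\Psi(m^i)^2}{2\varrho^i}.
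\]
So the midpoint is a minimizer, and equality holds almost everywhere. On $S=\{m^1\ne m^2\}$ we then have $\bar\varrho>0$, $\Psi(\bar m)>0$ and, by \eqref{eq:flat}, $\partial\Psi(\bar m)=\emptyset$. At a point of its domain with no subgradient, a convex function has directional derivative $-\infty$ toward every interior point of the domain \cite[Theorem 23.3]{Roc}.

Let $F_s$ be the integrand of $J$ at $(1-s)(\bar\rho,\bar m)+s(\rho^0,m^0)$. By convexity, $(F_s-F_0)/s$ is at most the integrable function $F_1-F_0$, and it decreases as $s\downarrow0$. On $S$ it tends to $-\infty$, since $m^0\in\inte\cK$. If $S$ had positive measure, monotone convergence would give $\iint F_s<\iint F_0$ for small $s$, which is impossible. Hence $m^1=m^2$, and \eqref{eq:ce} gives $\rho^1=\rho^2$.
\end{proof}

\section{From the continuum to a schedule}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
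If \eqref{eq:frost} holds and $t_f>T_*$, then $\limsup J_\eps\le J_*$ almost surely.
\end{proposition}

\begin{proof}
We construct motions in consecutive phases and glue them along their common laws on the sites. The cost \eqref{eq:cost} of the resulting plan is at most the sum of the costs of the phases. Fix $\eta>0$.

\emph{Step 1: making room.}
Mix the minimizer with a small amount of $(\rho^0,m^0)$, so that its flux lies in a compact subset of $\inte\cK$. Near such a set $\Psi$ is Lipschitz. Since $\Psi(m)\ge\ell_-|m|$, multiplying the flux by a factor near one multiplies $\Psi$ by a factor uniformly near one. We can therefore speed up the motion so that it takes a time $t'<t_f$ and costs at most $J_*+\eta$. Put $\tau_1=(t_f-t')/4$.

Next, shrink the motion toward the center of $\Omega$ by the factor $1-3\delta$, and convolve it with a smooth probability density supported in $B(0,\delta)$. Denote the new endpoints by $\mu_\delta,\nu_\delta$. Then replace $(\rho,m)$ by $((1-\beta)\rho+\beta,(1-\beta)m)$. Convolution and this last mixing do not increase the cost, by convexity. For small $\delta$, the resulting pair, still called $(\rho,m)$, costs at most $J_*+2\eta$. Its density is Lipschitz in $(t,y)$ and at least $\beta$. Its flux is smooth in $y$, vanishes near $\partial\Omega$, and lies in a compact convex subset of $\inte\cK$.

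\emph{Step 2: the two ends.}
The measures $\mu_\delta$ satisfy \eqref{eq:frost} uniformly and converge to $\mu$. Lemma \ref{lem:cut}, applied to diagonal sequences, gives
\[
\lim_{\delta\to0}\limsup_{\eps\to0}\|\mu^\eps-[\mu_\delta]\|_*=0.
\]
It also bounds $\|\mu^\eps-[1]\|_*$. Now $[\rho_0]$ is a mixture of $[\mu_\delta]$ and $[1]$, with weights that tend to $1-\beta$ and $\beta$. If $\delta$ is small in terms of $\beta$, then $\limsup\|\mu^\eps-[\rho_0]\|_*\le C\beta$, with $C$ independent of $\beta$ and $\delta$.

For small $\beta$, Lemma \ref{lem:sched} therefore carries $\mu^\eps$ to $[\rho_0]$ in time $\tau_1$, at a limiting cost of at most $C\beta/\tau_1\le\eta$. The same applies to $[\rho_{t'}]$ and $\nu^\eps$. We now fix $\beta$ and $\delta$.

\emph{Step 3: flows for one time slot.}
Divide $[0,t']$ into slots of length $\tau$. From here on, $\rho_k$ denotes the density at time $k\tau$. Let $m_k$ be the time average of $m$ over the $k$-th slot, and put $\underline\rho_k=\min(\rho_k,\rho_{k+1})$. Then $\tau\dv m_k=\rho_k-\rho_{k+1}$. By Jensen's inequality and the regularity of $\rho$, for small $\tau$ and $\eta'>0$,
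\begin{equation}\label{eq:slots}
\sum_k\tau\int\frac{(\Psi(m_k)+3\eta')^2}{\underline\rho_k}\,dy\le J_*+3\eta.
\end{equation}

Fix a slot. Take a fine triangulation of $\R^n$ with the origin as a vertex, and write $m_k(y)=\sum_a\zeta_a(y)m^a$ in barycentric coordinates, omitting the origin. The finitely many nonzero $\zeta_a$ are nonnegative and Lipschitz, vanish near $\partial\Omega$, and have sum at most one. For $\vartheta<1$ near one, let $j^a$ be $\vartheta$ times a steady flow that attains $\Psi(m^a/\vartheta)$. It has mean $m^a$. By continuity of $\Psi$ on $\inte\cK$, we can arrange that
\[
\lambda:=\sum_a\zeta_a\langle\ell|j^a|\rangle\le\Psi(m_k)+\eta'.
\]
Put $\tilde j_e=\sum_a\zeta_a(\eps x)j^a_e$ for $e=(x,d)$. For small $\eps$ this field lives on $\cC_N$. It satisfies $|\tilde j|\le\vartheta r$ and $\dv\tilde j=O(\eps)$, and it converges weakly$^*$ to $m_k$. Hence
\[
([\rho_k]-[\rho_{k+1}])/\tau-\eps^{n-1}\dv\tilde j
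\]
is $O(\eps^n)$, has sum zero and tends weakly to zero. By Lemma \ref{lem:cut}, a uniformly small correction on open channels gives a field $j$ with
\begin{equation}\label{eq:static}
|j|\le r,\qquad\tau\eps^{n-1}\dv j=[\rho_k]-[\rho_{k+1}].
\end{equation}
The measures $\eps^n\sum_{e=(x,d)}\ell_e|j_e|\delta_{\eps x}$ converge weakly to $\lambda$.

\emph{Step 4: running the slot.}
Put $w=(\lambda+2\eta')/\underline\rho_k$. For a time $\tau$, we feed each channel at the rate $\eps^{n-1}|j_e|$, in the direction of $j_e$. Particles heading toward the site $x$ travel at speed $w(\eps x)$. The mass in transit toward $x$ is then always at most
\[
b(x)=\frac{\eps^n}{w(\eps x)}\Big(\eta'+\sum_{e\to x}\ell_e|j_e|\Big).
\]
We must give each site enough stock to cover this delay. The function $b$ converges weakly to $\bar b=(\theta\eta'+\lambda)/w$, which is continuous and satisfies $0<\bar b<\underline\rho_k$. Put $g=b-a_\eps[\bar b]$, where the scalar $a_\eps\to1$ makes the sum zero. For small $\eps$,
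\begin{equation}\label{eq:stock}
[\rho_k]+g\ge b,\qquad[\rho_{k+1}]+g\ge b.
\end{equation}
By Lemma \ref{lem:cut}, $\|g\|_*\to0$. Lemma \ref{lem:sched}, with duration $\eps+2\|g\|_*/r_-$, carries $[\rho_k]$ to $[\rho_k]+g$, and $[\rho_{k+1}]+g$ to $[\rho_{k+1}]$, with vanishing time and cost. We run the slot between these two rearrangements.

By \eqref{eq:static} and \eqref{eq:stock}, the stock at time $t\le\tau$ into the slot is at least
\[
(1-t/\tau)[\rho_k]+(t/\tau)[\rho_{k+1}]+g-b\ge0.
\]
The prescribed rates are therefore realized by a plan. Each site serves its initial stock in random order, and later arrivals in order of arrival. A departing particle picks an outgoing channel at random, in proportion to the rates. Transit times are bounded below, so all walks are finite.

At time $\tau+O(\eps)$ the channels are empty and the stock is $[\rho_{k+1}]+g$. Each toll sees its feeding rate with a delay, so \eqref{eq:rate} holds. A crossing of $e$ costs $\eps\ell_ew$ per unit mass, so the cost of the slot tends to $\tau\int\lambda w\,dy$. This is at most the $k$-th term of \eqref{eq:slots}.

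All phases together take time $t'+2\tau_1+o(1)<t_f$ and cost at most $J_*+5\eta+o(1)$. The mass rests for the remaining time. Letting $\eta\to0$ along a sequence ends the proof.
\end{proof}

\paragraph*{\mdseries\textit{Proof of Theorem \ref{thm:lln}:}}
By Lemmas \ref{lem:cut} and \ref{lem:sched}, $\mu^\eps$ can be carried to $[1]$ and then to $\nu^\eps$ in a fixed time. Proposition \ref{prop:lower} then gives $T_*<\infty$. If Problem \ref{prob:net} is feasible for infinitely many $N$, the same proposition yields an admissible pair, so $t_f\ge T_*$. This proves (a). For $t_f>T_*$, Propositions \ref{prop:lower} and \ref{prop:upper} show that $J_\eps\to J_*$, and that every limit point of $(\rho^\eps,m^\eps)$ for optimal plans minimizes $J$. By Proposition \ref{prop:unique} there is only one such point, which proves (b). \hfill$\square$

\section{Case studies}\label{sec:cases}

Our first example recovers the threshold for a single toll. Let $\mu$ and $\nu$ be uniform on the faces $y_1=0$ and $y_1=1$. The choice $\varphi=y_1$ gives $T_*\ge1/\bar r(\mathbf e_1)$. By symmetry $\bar r(\mathbf e_1)\mathbf e_1\in\cK$, which gives equality. Theorem \ref{thm:macro} yields a unique solution when $\bar r(\mathbf e_1)t_f>1$. This is the condition $rt_f>1$ of \cite{DSG}, with the effective capacity in place of $r$.

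Our second example shows that a random medium is congested at every level of traffic. Fix $m\in\inte\cK$, $m\ne0$. By Theorem \ref{thm:law}, the ratio $\Psi(sm)/(s|m|)$ of distance traveled to net displacement is strictly increasing for $s\in(0,1]$. Thus the action never has the form $\|m\|^2/\rho$, for any norm, even near $m=0$. Adding a flux bound to the Benamou-Brenier problem does not give the right model for these media.

Our third example drops Assumption \ref{ass} and shows the role of disorder. If $\ell_e=r_e=1$ for all $e$, then $\cK=[-1,1]^n$ and $\Psi(m)=\sum_d|m_d|$ there. Let $\mu$ be uniform on a small cube, and let $\nu$ be its translate by $a(\mathbf e_1+\mathbf e_2)$, $a>0$. Every admissible pair has $\iint\Psi(m)\ge2a$, so $J\ge4a^2/t_f$. For large $t_f$, rigid translation at constant speed along any monotone staircase is admissible and attains this value. There are infinitely many minimizers.

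Our fourth example explains why Theorem \ref{thm:law} is stated in terms of $H$. Take $n=2$, random lengths and $r_e=1$. A steady flow with $m_1=1$ saturates every horizontal channel. Its vertical component is then invariant under vertical translations, and hence constant. So $\Psi(1,m_2)=(1+|m_2|)\E\ell_e$, and strict convexity fails on $\partial\cK$. By \eqref{eq:flat}, $\Psi$ has infinite slope on these flat pieces, which is what Proposition \ref{prop:unique} uses.

\section{Concluding Remarks}\label{sec:end}

Under the hypotheses of Theorem \ref{thm:lln}(b), the combinatorial choice of routes and crossing times is summarized at large scales by the single convex function $\Psi$. Its domain decides whether the transport can be completed in time. Its shape, which the random lengths make strictly convex in the interior, selects one optimal flow.

Several questions are left open. We have not treated the critical horizon $t_f=T_*$, or the convergence of Problem \ref{prob:net} for marginals of dimension exactly $n-1$. Our uniqueness concerns the density and the flux, and we make no claim that the coupling of origins and destinations is unique or given by a map. Finally, the use of Lusin's theorem in \eqref{eq:lusin} gives no modulus of convexity for $\Psi$. A quantitative substitute would be a first step toward rates of convergence.

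\end{document}
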